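\documentclass[11pt]{article}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}
\newtheorem{Problem}{Problem}
\theoremstyle{definition}
\newtheorem{Example}{Example}
\newtheorem{Remark}{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\col}{col}

\title{A Short Proof of the Yin--Chen Theorem on Super-linearization with One Polynomial Observable and Diagonalizable State Block}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $M$ be a real $(n+1)$-by-$(n+1)$ matrix whose leading $n$-by-$n$ block is diagonalizable over $\C$. Yin and Chen recently determined all polynomial observables that form a strong super-linearization with $M$. We give a simpler proof of their theorem, under the same hypotheses. One comparison of degrees removes the nonlinear term from the equation for the observable. One comparison of weights, where the weights are the eigenvalues of the leading block, then shows which monomials can occur. Each comparison gives necessity and sufficiency together.
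\end{abstract}

\section{Introduction}\label{sec:intro}
A super-linearization turns a nonlinear system into a linear one by adjoining finitely many functions of the state, called observables~\cite{visible,minimum}. Usually the nonlinear system is given and the linear one is sought. Yin and Chen~\cite{YC} posed the inverse problem, in which the linear system is given. They solved it for strong super-linearizations with one polynomial observable and a diagonalizable state block. In this note, we show that their solution can be read off from the defining equation by sorting monomials, first by degree and then by weight.

\subsection{Problem Formulation}
Consider a system $\dot x=f(x)$ on $\R^n$, a polynomial $p:\R^n\to\R$, and a matrix
\begin{equation}\label{eq:M}
M=\begin{bmatrix}A&b\\ c^\top&d\end{bmatrix},\qquad A\in\R^{n\times n},\quad b,c\in\R^n,\quad d\in\R.
\end{equation}
The pair $(M,p)$ is a {\bf strong super-linearization} of $f$ if $z=(x,p(x))$ satisfies $\dot z=Mz$ along every solution. The first $n$ rows of this equation say that $f(x)=Ax+bp(x)$, so $M$ and $p$ determine $f$. The last row is a condition on $p$.

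\begin{Definition}
The polynomial $p$ is {\bf compatible with} $M$ if
\begin{equation}\label{eq:compatible}
\frac{\partial p(x)}{\partial x}\bigl(Ax+bp(x)\bigr)=c^\top x+dp(x)\quad\mbox{for all }x\in\R^n.
\end{equation}
\end{Definition}

For one observable, the question of~\cite{YC} is therefore the following.

\begin{Problem}\label{prob:main}
Describe the set of real polynomials compatible with a given $M$.
\end{Problem}

\subsection{Motivating Example}
Both steps of the proof are visible in a small case.

\begin{Example}\label{ex:first}
Take $A=\diag(1,-1,2,3)$, $b=(0,0,1,1)^\top$, $c=0$ and $d=2$, and look for a compatible $p$ without affine terms. With $\partial_i:=\partial/\partial x_i$, equation~\eqref{eq:compatible} reads
$$
p\,(\partial_3p+\partial_4p)=2p-(x_1\partial_1-x_2\partial_2+2x_3\partial_3+3x_4\partial_4)p.
$$
If $\partial_3p+\partial_4p$ were nonzero, the left side would have higher degree than the right. Hence both sides vanish. Now give $x_1,\ldots,x_4$ the weights $1,-1,2,3$, and let weights add under multiplication. The right side vanishes exactly when all monomials of $p$ have weight $2$. In that case the monomials of $\partial_3p$ have weight $0$ and those of $\partial_4p$ have weight $-1$, so they cannot cancel. Thus $\partial_3p=\partial_4p=0$, and the solutions are $p=x_1^2F(x_1x_2)$, with $F$ any real polynomial.
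\end{Example}

\subsection{Literature Review}
Theorem~\ref{thm:main} below is due to Yin and Chen~\cite[Theorem~1]{YC}, and theirs is the only earlier proof that we know. It treats the nonlinear part $h$ of $p$ in four stages. A descending induction over the homogeneous components shows that $h$ is constant along $b$~\cite[Lemma~3]{YC}. A second induction, which uses the Hessian of $h$, extends this to all the directions $A^jb$~\cite[Lemma~4]{YC}. A Moore--Penrose inverse then carries $h$ and its equation to the quotient by these directions, and a separate computation carries solutions back~\cite[Lemma~5]{YC}. Finally, the reduced equation is solved in monomials, which are grouped by generators~\cite[Propositions~2 and~3]{YC}. The first two stages have counterparts, also proved by induction, in Belabbas's earlier work on balanced super-linearizations~\cite[Lemma~1 and Proposition~4]{canonical}.

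Our proof replaces the first induction by the additivity of the degree, applied once to an unexpanded product. It dispenses with the second and third stages: we diagonalize $A$ on the whole space, and the weights that select the admissible monomials then also exclude the controllable variables. In particular, a controllable pair $(A,b)$ needs no separate argument.

We keep from~\cite{YC} the intermediate conditions~\eqref{eq:linear} and the elementary arguments about generators. The other ingredients are also known. The excess degree of the nonlinear term is what drives the first induction in~\cite{YC,canonical}, and our comparison is an instance of the usual degree bound for cofactors in Darboux theory (see, e.g.,~\cite{darboux}). Weighting monomials by eigenvalues is standard for Poincar\'e--Dulac normal forms (see, e.g.,~\cite{walcher}). The rank observation in Subsection~\ref{ssec:weights} is the easy half of Gilbert's controllability test~\cite{gilbert}. We prove all of these facts in the form we use. Beyond basic algebra, we quote only Dickson's lemma, which ensures that the lists in the theorem are finite.

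\medskip
\noindent\textbf{Notations.}
Let $\N_0:=\{0,1,2,\ldots\}$. For $\beta\in\N_0^q$, we set $|\beta|:=\sum_i\beta_i$ and $y^\beta:=\prod_iy_i^{\beta_i}$. The set $\N_0^q$ is ordered componentwise, and \emph{minimal} refers to this order. Kernels and column spaces are taken over $\C$. A polynomial is \emph{without affine terms} if its constant and linear parts are zero.

\section{Main Result}\label{sec:main}
From now on, $A$ is diagonalizable over $\C$. Put
$$
\mathcal C(A,b):=\begin{bmatrix}b&Ab&\cdots&A^{n-1}b\end{bmatrix},\qquad r:=\rank\mathcal C(A,b),\qquad q:=n-r.
$$
When $q>0$, the theorem is stated in terms of a matrix $Q\in\C^{q\times n}$ of rank $q$ and a vector $\lambda\in\C^q$ with
\begin{equation}\label{eq:Q}
\ker Q=\col\mathcal C(A,b),\qquad Qb=0,\qquad QA=\diag(\lambda)Q,
\end{equation}
and, for $\alpha\in\R$, of the sets
$$
\mathcal S_0:=\{\eta\in\N_0^q:\lambda^\top\eta=0\},\qquad
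\mathcal S_\alpha^2:=\{\beta\in\N_0^q:\lambda^\top\beta=\alpha,\ |\beta|\ge2\}.
$$
A list of elements of $\mathcal S_0$ \emph{generates} $\mathcal S_0$ if its combinations with coefficients in $\N_0$ exhaust $\mathcal S_0$. We first check that these data exist.

\begin{Lemma}\label{lem:data}
If $q>0$, then there is a pair $(Q,\lambda)$ as in~\eqref{eq:Q}. For any such pair, $\mathcal S_\alpha^2$ has finitely many minimal elements and $\mathcal S_0$ has a finite list of generators.
\end{Lemma}

\begin{proof}
The complex row vectors that annihilate $\mathcal C(A,b)$ form a space of dimension $q$. By the Cayley--Hamilton theorem, it is invariant under right multiplication by $A$. Since $A$ is diagonalizable, this space has a basis of left eigenvectors, which we take as the rows of $Q$.

Dickson's lemma~\cite{dickson} states that every subset of $\N_0^q$ has finitely many minimal elements. Apply it to $\mathcal S_\alpha^2$ and to $\mathcal S_0\setminus\{0\}$. The minimal elements of the latter generate $\mathcal S_0$, because from any nonzero $\eta\in\mathcal S_0$ we can subtract one of them, staying in $\mathcal S_0$ and lowering $|\eta|$.
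\end{proof}

\begin{Theorem}[Yin and Chen~\cite{YC}]\label{thm:main}
Let $M$ be as in~\eqref{eq:M}, with $A$ diagonalizable over $\C$. Let $p(x)=e+\ell^\top x+h(x)$ be a real polynomial, where $h$ is without affine terms, and set $\alpha:=d-\ell^\top b$. Then $p$ is compatible with $M$ if and only if both of the following hold:
\begin{enumerate}
\item The affine part satisfies
\begin{equation}\label{eq:affine}
\alpha e=0\quad\mbox{and}\quad c-A^\top\ell+\alpha\ell=0.
\end{equation}
\item If $q=0$, then $h=0$. If $q>0$, then there are complex polynomials $F_1,\ldots,F_N$ in $K$ variables such that
\begin{equation}\label{eq:form}
h(x)=\operatorname{Re}\left[\sum_{j=1}^Ny^{\kappa^{(j)}}F_j\left(y^{\eta^{(1)}},\ldots,y^{\eta^{(K)}}\right)\right],\qquad y=Qx.
\end{equation}
Here $(Q,\lambda)$ is any pair as in~\eqref{eq:Q}, $\eta^{(1)},\ldots,\eta^{(K)}$ is any list of generators of $\mathcal S_0$, and $\kappa^{(1)},\ldots,\kappa^{(N)}$ are the minimal elements of $\mathcal S_\alpha^2$.
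\end{enumerate}
\end{Theorem}

\begin{Remark}
Either list may be empty. If $K=0$, then the $F_j$ are constants, and if $N=0$, then~\eqref{eq:form} means $h=0$.
\end{Remark}

\begin{Example}
For the matrix of Example~\ref{ex:first}, we can take $y=(x_1,x_2)$ and $\lambda=(1,-1)$, so that $(1,1)$ generates $\mathcal S_0$. Condition~\eqref{eq:affine} has two solutions, both with $e=0$: one has $\ell=0$ and $\alpha=2$, and the other has $\ell=(0,0,0,-1)^\top$ and $\alpha=3$. In each case, $(\alpha,0)$ is the only minimal element of $\mathcal S_\alpha^2$. The compatible polynomials are therefore $x_1^2F(x_1x_2)$ and $-x_4+x_1^3F(x_1x_2)$, with $F$ any real polynomial.
\end{Example}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}
For a complex polynomial $g$ in $x$, write
$$
Lg:=\frac{\partial g}{\partial x}Ax\qquad\mbox{and}\qquad Dg:=\frac{\partial g}{\partial x}b.
$$
The operator $L$ maps the space of homogeneous polynomials of each degree into itself. In Step~1, we reduce compatibility to~\eqref{eq:affine} and the linear equations
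\begin{equation}\label{eq:linear}
Dg=0\qquad\mbox{and}\qquad Lg=\alpha g
\end{equation}
for $g=h$. In Step~2, we solve these equations.

\subsection{Step 1: Comparison of degrees}

\begin{Proposition}\label{prop:degrees}
The polynomial $p$ is compatible with $M$ if and only if~\eqref{eq:affine} holds and $h$ solves~\eqref{eq:linear}.
\end{Proposition}

\begin{proof}
Since $Dp=\ell^\top b+Dh$, equation~\eqref{eq:compatible} can be written as
\begin{equation}\label{eq:key}
p\,Dh=c^\top x+\alpha p-Lp.
\end{equation}
The polynomial $Dh$ has no constant term. So if $Dh\ne0$, then $\deg Dh\ge1$ and $\deg p\ge2$, and the left side has degree greater than $\deg p$ while the right side does not. Hence~\eqref{eq:key} holds if and only if $Dh$ and the right side are both zero. The constant, linear and higher-order parts of the right side are $\alpha e$, $(c-A^\top\ell+\alpha\ell)^\top x$ and $\alpha h-Lh$, respectively.
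\end{proof}

\subsection{Step 2: Comparison of weights}\label{ssec:weights}
Let $V_\alpha$ be the complex span of the monomials $y^\beta$ with $\beta\in\mathcal S_\alpha^2$, where $y=Qx$. We allow $q=0$, in which case $Q$ has no rows, $\mathcal S_\alpha^2$ is empty, and $V_\alpha=\{0\}$.

\begin{Proposition}\label{prop:weights}
The complex polynomials without affine terms that solve~\eqref{eq:linear} are exactly the elements of $V_\alpha$.
\end{Proposition}

\begin{proof}
The rows of $Q$ are independent left eigenvectors of $A$. As $A$ is diagonalizable, we can complete them to a basis by left eigenvectors $v_1,\ldots,v_r$, with eigenvalues $\mu_1,\ldots,\mu_r$. Since $\mathcal C(A,b)$ has rank $r$ and $Q\,\mathcal C(A,b)=0$, the $r$ rows
$$
v_a\,\mathcal C(A,b)=(v_ab)\begin{bmatrix}1&\mu_a&\cdots&\mu_a^{n-1}\end{bmatrix},\qquad a=1,\ldots,r,
$$
are independent. In particular, \emph{the numbers $v_ab$ are nonzero and the $\mu_a$ are distinct.}

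We use $y=Qx$ and $u_a:=v_ax$ as variables. This change of variables is linear and invertible, so it preserves the degree of each homogeneous part. By the chain rule,
$$
L(y^\beta u^\gamma)=(\lambda^\top\beta+\mu^\top\gamma)\,y^\beta u^\gamma
\qquad\mbox{and}\qquad
Dg=\sum_{a=1}^r(v_ab)\frac{\partial g}{\partial u_a}.
$$
Call $\lambda^\top\beta+\mu^\top\gamma$ the \emph{weight} of $y^\beta u^\gamma$. Then $Lg=\alpha g$ if and only if every monomial of $g$ has weight $\alpha$. For such a $g$, every monomial of $\partial g/\partial u_a$ has weight $\alpha-\mu_a$, so no two summands of $Dg$ share a monomial. Hence $Dg=0$ if and only if no $u_a$ occurs in $g$. The solutions of~\eqref{eq:linear} are thus the linear combinations of the $y^\beta$ with $\lambda^\top\beta=\alpha$, and excluding affine terms amounts to requiring $|\beta|\ge2$.
\end{proof}

It remains to express $V_\alpha$ in the notation of the theorem.

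\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $A$, $b$ and $\alpha$ are real, the real part on $\R^n$ of a solution of~\eqref{eq:linear} is again a solution. Also, $h=\operatorname{Re}h$. By Propositions~\ref{prop:degrees} and~\ref{prop:weights}, $p$ is therefore compatible if and only if~\eqref{eq:affine} holds and $h=\operatorname{Re}g$ for some $g\in V_\alpha$. For $q=0$, the latter says that $h=0$. For $q>0$, we have
$$
\mathcal S_\alpha^2=\bigcup_{j=1}^N\bigl(\kappa^{(j)}+\mathcal S_0\bigr).
$$
Indeed, each $\beta\in\mathcal S_\alpha^2$ lies above some $\kappa^{(j)}$, and then $\beta-\kappa^{(j)}\in\mathcal S_0$. Conversely, adding an element of $\mathcal S_0$ to an exponent keeps the weight and does not lower the degree. So the monomials spanning $V_\alpha$ are the products $y^{\kappa^{(j)}}\prod_{i=1}^K(y^{\eta^{(i)}})^{k_i}$ with $k_i\in\N_0$. Their linear combinations are exactly the bracketed expressions in~\eqref{eq:form}.
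\end{proof}

\section{Conclusion and Outlook}
We have reproved the theorem of Yin and Chen, for one polynomial observable and diagonalizable $A$, by sorting the terms of a single equation by degree and by weight. The argument also shows where each hypothesis enters. Step~1 holds for every $A$, but it uses that the observable is a scalar polynomial: with several observables, the left side of~\eqref{eq:key} becomes a sum of products, whose leading terms may cancel. Diagonalizability serves only to provide the coordinates of Step~2. We have not treated several observables or non-diagonalizable $A$, the two extensions proposed in~\cite{YC}.

\end{document}
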